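\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\am}{\mathsf{c}}
\newcommand{\df}{\mathsf{g}}
\newcommand{\z}{\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
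\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\pr}{pr}
\renewcommand{\Re}{\operatorname{Re}}

\title[Decay Rates for Networks of Strings and Beams]{Sharp Decay Exponents for Networks of Uniform Strings and Beams with Generic Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite networks of uniform strings and Euler-Bernoulli beams, closed by an arbitrary linear dissipative interconnection which may contain a finite-dimensional controller. We study the optimal exponent of polynomial energy decay, modulo finitely many undamped modes. For almost all lengths of the components this exponent has one and the same value, which is rational or infinite. For algebraic data it can be computed from the interconnection. Exponential decay, again modulo finitely many modes, obeys a zero-one law. The proof rests on a Khintchine type theorem for semialgebraic targets and phases moving on two time scales. In contrast, for suitable explicit lengths no algorithm computes the exponent from the interconnection.
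\end{abstract}

\maketitle

\section{Introduction}

Port-Hamiltonian modelling builds a large system from simple parts which exchange energy through ports. For parts governed by a PDE on an interval, the semigroup theory goes back to \cite{LZM}. Augner \cite{Aug} extended it to networks which contain finite-dimensional controllers and parts of different orders, such as strings (order one) and Euler-Bernoulli beams (order two). He showed that such a network is well-posed as soon as it is dissipative. He also gave sufficient conditions for exponential stability when every part is damped or the parts are arranged serially.

Many networks are not exponentially stable. Their classical solutions may still decay polynomially, but the rate then tends to depend on arithmetic properties of the lengths, as it does already for a string with a dashpot at an interior point \cite{AHT}, \cite{DZ}. It is therefore natural to ask for the rate for \emph{almost all} lengths. Does every interconnection structure have such a rate? What kind of number is its exponent? Can it be read off from the interconnection, as well-posedness can?

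We answer these questions for \emph{uniform networks}. Their parts have order one or two, constant coefficients, a single speed and no lower order terms. The linear interconnection is only assumed to be dissipative. Let $\nu(l)$ be the growth exponent of the resolvent on the imaginary axis for the vector $l$ of lengths. Thus $t^{-1/\nu(l)}$ is the critical decay rate of classical solutions, modulo finitely many undamped modes. Our main result, Theorem \ref{thm:main}, says the following.
\begin{enumerate}
\item There is $\nu_*\in\Q\cup\{\infty\}$ with $\nu(l)=\nu_*$ for almost all $l$.
\item For each rational $\nu\ge0$, the resolvent is $O(|\beta|^\nu)$ either for almost all or for almost no $l$. The case $\nu=0$ is exponential decay.
\item If the data are algebraic over $\Q(\pi)$, an algorithm computes $\nu_*$ and decides the alternative in (2).
\end{enumerate}
There is no such algorithm for individual lengths. In Theorem \ref{thm:exceptional} we construct fixed strings and beams with explicit lengths for which $\nu(l)$ is not a computable function of the interconnection.

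The resolvent at the frequency $k^2$ is governed by a semialgebraic function of $k$, the phases $kl_j$ of the beams and the phases $k^2l_j$ of the strings. We have to decide whether these phases enter shrinking and possibly curved targets infinitely often. The two time scales make this harder than in Khintchine's classical theorem, for which see \cite{Har}. The expected number of visits gives the wrong answer in general, because visits of the fast phases cluster during rare visits of the slow ones. Moreover, the borderline case has to be settled exactly. Both points are dealt with in Theorem \ref{thm:zeroone}.

Section \ref{sec:prelim} fixes notation and definitions, and Section \ref{sec:previous} reviews earlier work. In Section \ref{sec:reduction} the resolvent is reduced to a function on a torus. Section \ref{sec:zeroone} contains the zero-one law and Section \ref{sec:main} the main theorem. Exceptional lengths are treated in Section \ref{sec:exceptional} and a string-beam system in Section \ref{sec:appl}. Open problems follow in Section \ref{sec:conclusion}, and three technical lemmas are proved in an appendix.

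\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All function spaces are complex; real systems are complexified. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Lebesgue measure is denoted by $\vol$ and Hausdorff measure of codimension one by $\area$. The projection $\pr_j$ \emph{omits} the $j$th coordinate. Let $\F$ be the field of real numbers algebraic over $\Q(\pi)$. Since $\pi$ is computable and transcendental, arithmetic and order in $\F$ are computable.

A set is \emph{semialgebraic} if it is a Boolean combination of polynomial inequalities. For subsets of $\T=\R/\Z$ this refers to the embedding $\phi\mapsto\ee^{2\pi\ii\phi}$. We use the following facts, see \cite{BPR}, \cite{DM}.
\begin{enumerate}
\item Sets and functions defined from semialgebraic ones by first order formulae are semialgebraic. Over $\F$, quantifiers can be eliminated by an algorithm (Tarski-Seidenberg). Points can be chosen semialgebraically from a semialgebraic family of non-empty sets.
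\item A semialgebraic function of $K\to\infty$ is eventually zero or asymptotic to $cK^q$ with $c\neq0$, $q\in\Q$.
\item The boundary of a semialgebraic set is a $C^1$-hypersurface off a set of codimension at least two. A semialgebraic function is $C^1$ off a set of codimension at least one.
\item Call a family of sets \emph{tame} if it is defined by a first order formula which may also use sine and cosine on a fixed bounded interval. The members of a tame family have boundedly many connected components.
\end{enumerate}

\subsection{Some facts on decay rates}
Let $A$ generate a contraction semigroup $(T(t))_{t\ge0}$ on a Hilbert space and have compact resolvent.

\begin{definition}[Decay exponent]
For $\nu\ge0$ we say that $A$ has property $(\mathrm D_\nu)$ if $\ii\beta\in\rho(A)$ for large $|\beta|$ and $\|(\ii\beta-A)^{-1}\|=O(|\beta|^\nu)$ as $|\beta|\to\infty$. The \emph{decay exponent} of $A$ is the infimum of these $\nu$, with $\inf\emptyset=\infty$.
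\end{definition}

The closed span $X_0$ of the eigenvectors with imaginary eigenvalues reduces the semigroup. Its elements are the \emph{undamped modes}. Standard theorems, applied on $X_0^\perp$, give the following; see \cite[Theorem V.1.11]{EN} and \cite[Theorem 2.4]{BT}.

\begin{theorem}[Gearhart-Pr\"uss-Huang, Borichev-Tomilov]\label{thm:BT}
Property $(\mathrm D_0)$ holds if and only if $\dim X_0<\infty$ and the semigroup is uniformly exponentially stable on $X_0^\perp$. For $\nu>0$, property $(\mathrm D_\nu)$ holds if and only if $\dim X_0<\infty$ and
\[
\|T(t)x\|\lesssim t^{-1/\nu}\|x\|_{D(A)},\qquad t\ge1,\ x\in D(A)\cap X_0^\perp .
\]
\end{theorem}

\subsection{Basic definitions}

\begin{definition}[Uniform network]\label{def:network}
A \emph{uniform subsystem} of order $N_j\in\{1,2\}$ is an operator
\[
\fA^jx^j=P^j\partial_\z^{N_j}(\cH^jx^j)\quad\text{on }L_2(0,l_j;\C^{d_j}),\qquad \|x^j\|^2=\int_0^{l_j}(x^j\mid\cH^jx^j)\dd\z .
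\]
Here $\cH^j>0$ and $P^j=(-1)^{N_j+1}(P^j)^*$ are constant invertible matrices, and all eigenvalues of $P^j\cH^j$ have the same modulus. Let $\fA$ be the direct sum of $m$ such operators of order two and $n$ of order one. Let $(\fB x,\fC x)$, with $\fB x$ and $\fC x$ of equal dimension, be a fixed invertible linear image of the boundary values of the derivatives of order less than $N_j$ of all $\cH^jx^j$. For a linear control system $(A_c,B_c,C_c,D_c)$ on a finite-dimensional Hilbert space $X_c$ put
\[
\hat A_l(x,x_c)=(\fA x,A_cx_c+B_c\fC x),\qquad D(\hat A_l)=\{(x,x_c)\in D(\fA)\times X_c:\ \fB x=-C_cx_c-D_c\fC x\}.
\]
If $\hat A_l$ is dissipative, we call it a \emph{uniform network}. Its \emph{interconnection structure} consists of all data except the lengths $l\in(0,\infty)^{m+n}$.
\end{definition}

Dissipativity is a matrix inequality which does not involve $l$. We write $\nu(l)$ for the decay exponent of $\hat A_l$.

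\section{Examples and Previous Results}\label{sec:previous}

\begin{example}
For diagonal $\cH^j$, the choice $N_j=1$, $P^j=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ gives a string or a transmission line, and $N_j=2$, $P^j=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ gives an Euler-Bernoulli beam. Transport and Schr\"odinger equations are the scalar cases. Masses, springs and dashpots belong to the controller. The graph may have cycles, and the coupling need not be local.
\end{example}

The following is a special case of \cite[Theorem 4.6]{Aug}.

\begin{theorem}[Augner (2018)]
Every uniform network generates a contraction semigroup and has compact resolvent.
\end{theorem}

Polynomial rates are known for many particular structures. Examples are networks of strings \cite{AHT}, \cite{DZ}, chains and trees of strings and beams \cite{AMRV}, \cite{AS}, and wave-heat networks \cite{NPS}, \cite{Zh}. For general first order systems, exponential stability has been characterised by a frequency dependent matrix \cite{TW}, \cite{KW}, and so has the growth of the resolvent \cite{ASVW}. The last paper evaluates its criterion for a pair of transport equations. The exponent is $2$ for almost every ratio of the speeds, while exceptional ratios give arbitrarily slow decay \cite[Theorems 5.3 and 5.6]{ASVW}. We know of no earlier result on the generic exponent of an arbitrary interconnection structure.

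Several ideas below come from other fields. Describing a spectrum by a flow on a torus is due to Barra and Gaspard \cite{BG}, and was applied to resonances close to the axis in \cite{CT}. Lemma \ref{lem:tube} is a simple case of the tube estimates in \cite{YC}. The way we decouple two Farey dissections is akin to the spacing arguments in \cite{FI}. Undecidability results for oscillating functions of one variable are found in \cite{Lac}, \cite{CHN}. For generalised polynomials see \cite{AK}, where Pisot units appear as well. The network in Lemma \ref{lem:loop} imitates the linear combinations of unitaries of \cite{CW}.

\section{Uniform Networks: Reduction to a Torus}\label{sec:reduction}

For $\lambda=(\ell,\ell')\in\R^m\times\R^n$ we call the curve
\[
k\mapsto(k,k\ell,k^2\ell')\in(0,\infty)\times\T^m\times\T^n
\]
the \emph{orbit} of $\lambda$, and $k\mapsto(k,k\ell)$ its \emph{slow orbit}.

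\begin{proposition}\label{prop:sigma}
For every interconnection structure there is a continuous semialgebraic function $\sigma:[1,\infty)\times\T^m\times\T^n\to[0,1]$ such that $\hat A_l$ has property $(\mathrm D_\nu)$ if and only if
\[
\liminf_{k\to\infty}k^{2\nu}\sigma(k,k\ell,k^2\ell')>0 .
\]
Here the entries of $(\ell,\ell')$ are fixed positive multiples of the $l_j$. If the data lie in $\F+\ii\F$, a formula over $\F$ for $\sigma$ can be computed from them.
\end{proposition}

\begin{proof}
We diagonalise the normal matrix $(\cH^j)^{1/2}P^j(\cH^j)^{1/2}$ and rescale $\z$. Each subsystem becomes a direct sum of scalar operators $\pm\partial_\z$ or $\pm\ii\partial_\z^2$ on a common interval. We write the length of this interval as $2\pi$ times the corresponding entry of $(\ell,\ell')$.

Let $\beta=\pm k^2$ with $k$ large. Consider one scalar component of order $N$ on an interval $(0,l)$ and put $f=(\ii\beta-\fA)x$. The homogeneous equation has the solutions $\ee^{\kappa\z}$. For $N=1$ there is one exponent $\kappa\in\{\pm\ii k^2\}$, and we put $u_\kappa=x$. For $N=2$ there are two exponents, $\pm\ii k$ or $\pm k$, and we put $u_\kappa=x+x'/\kappa$, so that $x=\frac12(u_\kappa+u_{-\kappa})$. In all cases $u_\kappa'-\kappa u_\kappa$ equals $k^{1-N}f$ up to a constant of modulus one. Define the \emph{amplitude} and the \emph{defect} by
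\begin{align*}
\am_\kappa&=u_\kappa(0),&\df_\kappa&=k^{N-1}\big(u_\kappa(l)-\ee^{\kappa l}u_\kappa(0)\big)&&\text{if }\Re\kappa=0,\\
\am_\kappa&=k^{-1/2}u_\kappa(0),&\df_\kappa&=k^{3/2}\big(u_\kappa(l)-\ee^{-kl}u_\kappa(0)\big)&&\text{if }\kappa=-k.
\end{align*}
For $\kappa=k$ use the second line with the end points exchanged. The amplitudes and defects determine the boundary values.

By variation of constants, $\df_\kappa$ is the inner product of $f$ with an exponential of norm $\asymp1$. Also, $u_\kappa$ is $\am_\kappa$ times an exponential of norm $\asymp1$, up to an error $O(\|f\|)$ in $L_2$. The exponentials for $\kappa$ and $-\kappa$ are asymptotically orthogonal. Hence
\begin{equation}\label{eq:cg}
|\df|\lesssim\|f\|,\qquad\|x\|+\|f\|\asymp|\am|+\|f\|,
\end{equation}
and any boundary values are attained by some $x$ with $\|f\|\lesssim|\df|$. These statements extend to the whole network if we give the controller the amplitude $x_c$ and the defect $(\ii\beta-A_c)x_c-B_c\fC x$.

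Let $\mathcal V$ be the space of boundary values and controller states which satisfy the interconnection condition. We obtain
\[
\frac1{1+\|(\ii\beta-\hat A_l)^{-1}\|}\asymp\min_{\mathcal V\setminus\{0\}}\frac{|\df|}{|\am|+|\df|},
\]
where the left side is zero at eigenvalues. Deleting the terms $\ee^{-kl}$ changes $\df$ by an exponentially small multiple of $|\am|$, so it changes the minimum by an exponentially small amount. After the deletion, the lengths enter only through the phases $k\ell$ and $k^2\ell'$. Let $\sigma$ be the smaller of the two minima so obtained for $\beta=\pm k^2$.
\end{proof}

\section{A Zero-One Law for Two Time Scales}\label{sec:zeroone}

Fix a semialgebraic family of closed sets $E_{K,s}\subseteq[K,2K]\times\T^m\times\T^n$, with parameters $K\ge2$ and $s>0$. After adding unused phases we may assume $m,n\ge2$. Implied constants may depend on the family and on a cube to which $\lambda$ is confined, but not on $K$ or $s$.

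We need a semialgebraic substitute for volume. By Lemma \ref{lem:box}, on any semialgebraic family of subsets $A$ of $\T^d$ or of $[K,2K]\times\T^d$ there is a semialgebraic function $\bx$ with
\begin{equation}\label{eq:box}
\bx A\lesssim\vol A\lesssim_\delta K^\delta\bx A+K^{-9}\qquad\text{for every }\delta>0 .
\end{equation}

An orbit meets $E=E_{K,s}$ if and only if it meets the boundary $\partial E$, taken in $\R\times\T^{m+n}$. Let $Z$ be the set of points near which $\partial E$ is a $C^1$-hypersurface. The rest of $\partial E$ has dimension less than $m+n$ and is met by almost no orbit.

We number the coordinates $(k,\phi,\psi)$ by $0,\dots,m+n$. The indices $0,\dots,m$ are called \emph{slow} and the others \emph{fast}. Write the conormal of $Z$ at a point $p$ as
\[
a_0\dd k+\sum_{j\le m}a_j\dd\phi_j+\frac1{2k}\sum_{j\le n}a_{m+j}\dd\psi_j,\qquad\max_i|a_i|=1 .
\]
Its value on the velocity of an orbit is $a(\lambda)=a_0+\sum_{i\ge1}a_i\lambda_i$. Let $Z_i\subseteq Z$ be the set where $|a_i|=1$. On $Z_i$ the map $\pr_i$ has discrete fibres, hence bounded multiplicity. Let $\mu$ be the measure on $Z_i$ obtained by pulling back Lebesgue measure under $\pr_i$, multiplied by $2k$ if $i$ is fast.

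The orbits through $p=(k,\phi,\psi)$ are those with
\[
\ell\in k^{-1}(\phi+\Z^m),\qquad\ell'\in k^{-2}(\psi+\Z^n).
\]
Given a cube $C\subseteq\R^{m+n}$, let $\E_pF$ be $k^{-m-2n}$ times the sum of $F$ over these points of $C$. This is a product $\E_p=\E\,\E'$ of averages over $\ell$ and $\ell'$, and $\E_p1\lesssim1$. Let $N_{Z'}(\lambda)$ be the number of points of $Z'\subseteq Z_i$ on the orbit of $\lambda$. The area formula for $(k,\phi,\psi)\mapsto(\phi/k,\psi/k^2)$, on the periodic lift of $Z'$, gives
\begin{equation}\label{eq:rice}
\int_CN_{Z'}F\dd\lambda=\int_{Z'}\E_p(|a|F)\dd\mu(p),\qquad F\ge0 .
\end{equation}
In particular, the $\lambda\in C$ whose orbits meet $Z'$ have measure $\lesssim\mu(Z')$.

\begin{definition}[Index]\label{def:index}
For slow $i$ put $\Lambda_i=\bx(\pr_iZ_i)$. For fast $i$, let $\varrho(k,\phi)$ be the value of $\bx$ on the fibre of $\pr_iZ_i$ over $(k,\phi)$. For $r,t\in(0,1)$ put
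\[
A_r=\{\varrho>r,\ 100\phi_1\notin\Z\},\qquad S_{r,t}=\{t\le D_r\le8t\},
\]
where $D_r$ is the distance from $(\R\times\T^m)\setminus A_r$, measured in $\R\times\C^m$. Then let
\[
\Lambda_i=\sup_{r,t}\ \min\{1/t,\,rK\}\,\bx S_{r,t}.
\]
The \emph{index} of $E_{K,s}$ is $\Lambda(K,s)=\max_i\Lambda_i$.
\end{definition}

The quantity $rK\vol S_{r,t}$ counts fast crossings, while $t^{-1}\vol S_{r,t}$ counts the slow visits during which they occur. The index is semialgebraic and can be computed from the family. The condition on $\phi_1$ ensures $D_r\le\frac1{10}$. Moving towards a nearest point therefore shows $|\mathrm dD_r|\asymp1$ wherever $D_r$ is positive and differentiable.

\begin{theorem}[Zero-one law]\label{thm:zeroone}
Let $K$ run through the powers of two, and let $s_K>0$.
\begin{enumerate}
\item If $\Lambda(K,s_K)=O(K^{-c})$ for some $c>0$, then almost every orbit meets only finitely many $E_{K,s_K}$.
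\item If $\liminf\Lambda(K,s_K)>0$, then almost every orbit meets infinitely many $E_{K,s_K}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
Fix a cube and a small $\delta>0$. By the Borel-Cantelli lemma it suffices to show that the orbits meeting $Z_i$ have measure $\lesssim K^{3\delta}\Lambda+K^{-1/2}$. For slow $i$ this follows from \eqref{eq:rice} and \eqref{eq:box}.

Let $i$ be fast. We classify the points $(k,\phi)$ by the powers of two $r,t$ with $r<\varrho\le2r$ and $2t\le D_r<4t$. The part of $Z_i$ over $\{\varrho\le2K^{-3}\}$ has $\mu$-measure $\lesssim K^{\delta-1}$. For each of the remaining $O(\log K)$ values of $r$, the set $\{\varrho>r,\ D_r\le4K^{-3}\}$ has volume $\lesssim K^{-2}$ by Lemma \ref{lem:tube}. The part of $Z_i$ over it thus has $\mu$-measure $\lesssim K^{-1}$.

There remain $O(\log^2K)$ classes with $r,t\ge K^{-3}$. The part of $Z_i$ over such a class has $\mu$-measure $\lesssim K^{1+\delta}r\vol S_{r,t}$. On the other hand, a slow orbit which meets the class spends a time $\gtrsim t$ in $S_{r,t}$, and the mean time spent there is $\lesssim\vol S_{r,t}$. So the orbits which meet $Z_i$ over the class have measure
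\[
\lesssim K^\delta\min\{1/t,rK\}\vol S_{r,t}\lesssim K^{2\delta}\Lambda+K^{-5}.
\]
Summing over the classes proves the claim.
\end{proof}

\begin{proof}[Proof of (2)]
Suppose that there are $K_0$ and a set $U$ of positive measure whose orbits meet no $E_{K,s_K}$ with $K\ge K_0$.

\emph{Step 1: Choice of transversal pieces.} For each large $K$ choose $i$ with $\Lambda_i\gtrsim1$. If $i$ is slow, put $Z'_K=Z_i$ and $b=(a_0,\dots,a_m)$.

If $i$ is fast, choose $r,t$ such that $S=S_{r,t}$ satisfies
\begin{equation}\label{eq:S}
\vol S\gtrsim t,\qquad rK\vol S\gtrsim1 .
\end{equation}
Remove from $S$ the null set where $D_r$ is not $C^1$, and put $b=\mathrm dD_r$. Over each point of $S$, Lemma \ref{lem:box} selects a subset of volume $\asymp r$ of the fibre of $\pr_iZ_i$. Let $Z'_K$ be the preimage in $Z_i$ of these subsets, so that $\mu(Z'_K)\asymp rK\vol S$.

In both cases $|b|\asymp1$, and we write $b(\lambda)=b_0+\sum_{j\le m}b_j\ell_j$. For any such pair $(a,b)$ the two affine functions vanish only on a null set. Hence they are bounded away from zero on some cube which meets $U$ in positive measure. By compactness, finitely many such cubes and one lower bound $c_0>0$ serve all pairs.

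For each $K$, one of these cubes serves a fixed proportion of $Z'_K$, and we replace $Z'_K$ by that part. One cube $C$ is selected, for infinitely many $J\in\N$, by all $K$ in a set $\mathcal K_J\subseteq\{2^J,\dots,2^{2J}\}$ with $\gtrsim J$ elements. For these $K$,
\begin{equation}\label{eq:transversal}
|a(\lambda)|,\ |b(\lambda)|\ge c_0\quad\text{on }Z'_K\text{ for all }\lambda\in C,\qquad\mu_K:=\mu(Z'_K)\gtrsim1 .
\end{equation}
All $Z'_K$ belong to one semialgebraic family.

\emph{Step 2: Reduction to a conditional estimate.} Put $N_K=N_{Z'_K}$ and $X_J=J^{-1}\sum_{K\in\mathcal K_J}N_K/\mu_K$. By \eqref{eq:rice} and \eqref{eq:transversal} there is $c_1>0$ such that $\int_VX_J\ge c_1\vol V$ for each cube $V\subseteq C$ and all large $J$. If $(X_J)$ is bounded in $L_2(C)$, it has a weak limit point which is at least $c_1$ almost everywhere. This contradicts $X_J=0$ on $U$. By \eqref{eq:rice} with $F=N_L$, the boundedness follows once we show
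\begin{equation}\label{eq:goal}
\sum_{L\in\mathcal K_J,\ L\le K}\mu_L^{-1}\,\E_pN_L\lesssim J\qquad\text{for all }p=(k,\phi,\psi)\in Z'_K,\ K\in\mathcal K_J .
\end{equation}

Fix $p$, and denote the running parameter on orbits by $k'$. Lemma \ref{lem:farey} with $T=k$ divides the $k'$-axis into \emph{slow arcs} $I$. With $T=k^2$ it divides the axis of $\beta=k'^2$ into \emph{fast arcs} $I'$. For given $L$, all sums below run over the arcs meeting $[L,2L]$ and $[L^2,4L^2]$, respectively. Put
\[
e_L=1+\sum|I|^2+\sum|I'|^2 .
\]
Then $\sum_Le_L\lesssim J$. So \eqref{eq:goal} follows from
\begin{equation}\label{eq:goal2}
\E_pN_L\lesssim\mu_Le_L .
\end{equation}

\emph{Step 3: The slow phases.} Let $H\subseteq[L,2L]\times\T^m$ have empty interior and belong to a fixed semialgebraic family. Let $P_I(H)$ be the $\E$-measure of those $\ell$ whose slow orbit meets $H$ during $I$. We claim that
\begin{equation}\label{eq:slow}
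\sum_IP_I(H)^2\lesssim e_L,\qquad\sum_IP_I(H)\lesssim\area H+e_L .
\end{equation}
In the notation of Lemma \ref{lem:farey},
\[
P_I(H)\lesssim\vol H_I+|I|\sum_j\vol(\pr_jH_I)+|I|^2 .
\]
Almost every line parallel to the $k'$-axis meets $H$ in boundedly many points, so $\sum\vol H_I\lesssim1$. Since $P_I(H)\lesssim\vol H_I+|I|$, the first estimate follows.

For $\omega\in\T^{m-1}$, the set of $k'$ with $(k',\omega)\in\pr_jH$ has boundedly many components. The total length of the arcs meeting it therefore exceeds its measure by $O(1)$. Integrating over $\omega$ gives $\sum|I|\vol(\pr_jH_I)\lesssim\area H+1$, and the second estimate follows.

\emph{Step 4: The fast phases.} For fixed $\ell$ let
\[
Y=\{(\beta,\psi'):\ (\sqrt\beta,\sqrt\beta\,\ell,\psi')\in Z'_L\}.
\]
During a fast arc all phases change by $O(1)$, so the times at which an orbit lies in $Z'_L$ form a member of a tame family. These times are isolated by \eqref{eq:transversal}, so there are boundedly many. Lemma \ref{lem:farey} now gives
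\begin{equation}\label{eq:fast}
\E'N_L\lesssim\sum_{I'}\vol Y_{I'}+\sum_j\sum_{I'}|I'|\vol(\pr_jY_{I'})+\sum_{I'}|I'|^2 .
\end{equation}
The first sum is $\lesssim\area Y$ and the last is at most $e_L$.

For the middle sum fix $j$. For $\omega\in\T^{n-1}$ let $B_\omega$ be the set of $(k',\phi')$ such that $(k',\phi',\psi')\in Z'_L$ for some $\psi'$ with $\pr_j\psi'=\omega$. This set is semialgebraic and does not depend on $\ell$. Let $T_\omega$ be the set of $\beta$ for which the slow orbit at time $\sqrt\beta$ lies in $B_\omega$. The sum in question is the integral over $\omega$ of the total length of the fast arcs meeting $T_\omega$. The arcs contained in $T_\omega$ contribute at most $\area Y$.

Any other such arc contains a boundary point of $T_\omega$, and at that time the slow orbit meets $\partial B_\omega$. By tameness there are boundedly many such points during each slow arc $I$. Let $\eps_I$ be the greatest length of a fast arc in our sums which meets $I^2=\{k'^2:k'\in I\}$. The $\E$-average of the total length of these other arcs is then
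\[
\lesssim\sum_I\eps_IP_I(\partial B_\omega)\le\sum_I\eps_I^2+\sum_IP_I(\partial B_\omega)^2 .
\]
By Lemma \ref{lem:farey}, $|I'|\lesssim(L/k)^2$, while $I^2$ has length $\gtrsim L/k$. As $L\le k$, each fast arc meets boundedly many $I^2$, and so $\sum\eps_I^2\lesssim e_L$. With \eqref{eq:slow} and \eqref{eq:fast} we obtain
\begin{equation}\label{eq:step4}
\E_pN_L\lesssim\E\area Y+e_L .
\end{equation}

\emph{Step 5: The area of $Y$.} The set $Y$ lies in a hypersurface with normal $(a_0+\sum_{j\le m}a_j\ell_j,\,a_{m+1},\dots,a_{m+n})$.

Suppose that the index $i$ chosen for $L$ is slow. Then the first entry of the normal is $b(\lambda)$. Let $H_{\psi'}$ be the section of $Z'_L$ at $\psi'$. By \eqref{eq:transversal} and the area formula,
\[
\area Y\lesssim\int_{\T^n}\#\{k':(k',k'\ell)\in H_{\psi'}\}\dd\psi'.
\]
The intersections counted here are transversal, so there are boundedly many in each slow arc. Also $\int\area H_{\psi'}\dd\psi'\lesssim\mu_L$, because $|a_i|=1$. Hence \eqref{eq:slow} gives $\E\area Y\lesssim\mu_L+e_L$.

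Suppose that $i$ is fast, and let $r,t,S$ be the data chosen for $L$. Let $S'\subseteq S$ be the projection of $Z'_L$, and put $H_u=S'\cap\{D_r=u\}$. The entry $a_i$ of the normal has modulus one, and the fibres of $\pr_iZ'_L$ have volume $\lesssim r$. On $S'$ the derivative of $D_r$ along the slow orbit is $b(\lambda)$. Therefore
\[
\area Y\lesssim rL\vol\{k':(k',k'\ell)\in S'\}\lesssim rL\int_t^{8t}\#\{k':(k',k'\ell)\in H_u\}\dd u .
\]
These intersections are transversal too. By \eqref{eq:slow}, the coarea formula and \eqref{eq:S},
\[
\E\area Y\lesssim rL(\vol S+te_L)\lesssim rL\,e_L\vol S\asymp\mu_Le_L .
\]
In both cases \eqref{eq:step4} yields \eqref{eq:goal2}.
\end{proof}

\section{Stability Properties for Almost All Lengths}\label{sec:main}

\begin{theorem}[Generic decay exponent]\label{thm:main}
Fix an interconnection structure as in Definition \ref{def:network}.
\begin{enumerate}
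\item There is $\nu_*\in\Q_{\ge0}\cup\{\infty\}$ such that $\nu(l)=\nu_*$ for almost all $l\in(0,\infty)^{m+n}$.
\item For each rational $\nu\ge0$, the operator $\hat A_l$ has property $(\mathrm D_\nu)$ either for almost all $l$ or for almost no $l$.
\item There is an algorithm which, for data in $\F+\ii\F$, computes $\nu_*$ and decides the alternative in (2).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ be as in Proposition \ref{prop:sigma}, and let $\Lambda$ be the index of the family
\[
E_{K,s}=\{(k,\phi,\psi):\ K\le k\le2K,\ \sigma(k,\phi,\psi)\le s\}.
\]
For rational $\nu\ge0$ consider the condition
\begin{equation}\label{eq:criterion}
\text{there is }\eps>0\text{ with }\lim_{K\to\infty}\Lambda(K,\eps K^{-2\nu})=0 .
\end{equation}
The function under the limit is semialgebraic. So it is either $O(K^{-c})$ for some $c>0$ or eventually bounded away from zero. If \eqref{eq:criterion} holds, then Theorem \ref{thm:zeroone}(1) and Proposition \ref{prop:sigma} give $(\mathrm D_\nu)$ for almost all $l$. If it fails, we apply Theorem \ref{thm:zeroone}(2) with $\eps=1,\frac12,\frac13,\dots$ and find that $(\mathrm D_\nu)$ fails for almost all $l$. This proves (2). It also shows that $\nu(l)$ is almost everywhere equal to the infimum $\nu_*$ of the rational $\nu$ satisfying \eqref{eq:criterion}.

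The set $\{(K,s,\eta):\Lambda(K,s)>\eta\}$ is described by the signs of finitely many polynomials $\sum_{a,b\le d}p_{ab}(\eta)K^as^b$, where $d\ge1$. Let
\[
\mathcal N=\{a/(2b):\ 0\le a\le d,\ 1\le b\le d\}.
\]
For $\nu$ in a component of $(0,\infty)\setminus\mathcal N$, the numbers $a-2\nu b$ are distinct and their order does not depend on $\nu$. The eventual signs of the polynomials along $s=\eps K^{-2\nu}$ thus depend only on $\eta$ and on the component. Hence the truth of \eqref{eq:criterion} is constant on each component, and $\nu_*\in\mathcal N\cup\{\infty\}$. This proves (1).

For given $\nu$, condition \eqref{eq:criterion} is a first order sentence, so it can be decided over $\F$. Testing one rational number in each component determines $\nu_*$.
\end{proof}

If $0<\nu_*<\infty$, Theorem \ref{thm:BT} shows that for almost all lengths classical solutions approach the finite-dimensional space of undamped modes at every rate $t^{-\gamma}$ with $\gamma<1/\nu_*$. The corresponding uniform estimate fails for every $\gamma>1/\nu_*$.

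\section{Exceptional Lengths}\label{sec:exceptional}

We now show that Theorem \ref{thm:main}(3) has no counterpart for individual lengths. We use three scalar systems on $(0,l)$, which we call \emph{lines}:
\begin{align*}
(\mathrm T)\quad&\fA x=-x',&&\fB x=x(0),\quad\fC x=x(l),\\
(\mathrm S_\pm)\quad&\fA x=\mp\ii x'',\ x(0)=0,&&\fB x=\tfrac1{\sqrt2}\big(\mp\ii x'(l)+x(l)\big),\quad\fC x=\tfrac1{\sqrt2}\big(\mp\ii x'(l)-x(l)\big).
\end{align*}
In terms of real and imaginary parts, $(\mathrm S_\pm)$ is an Euler-Bernoulli beam pinned at $0$. After reflecting the imaginary part, $(\mathrm T)$ is a string in Riemann invariants. A network of lines is thus a real network of strings and beams with the same decay exponent.

Every line satisfies $2\Re(\fA x\mid x)=|\fB x|^2-|\fC x|^2$. For real $\beta$, let $e$ solve $\fA e=\ii\beta e$ with $\fB e=1$. The number $z(\beta)=\fC e$ has modulus one. It equals $\ee^{-\ii\beta l}$ for $(\mathrm T)$. For $(\mathrm S_\pm)$ it equals $(1-\ii X)/(1+\ii X)$, where
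\[
X=\tan(\sqrt\beta\,l)/\sqrt\beta\quad\text{for }(\mathrm S_+),\qquad X=-\tanh(\sqrt\beta\,l)/\sqrt\beta\quad\text{for }(\mathrm S_-).
\]

\begin{lemma}\label{lem:loop}
Let $z=(z_1,\dots,z_p)$ belong to $p$ lines, the first of type $(\mathrm T)$, and let $G$ be a vector of polynomials on $\C^p$. There are a static dissipative network $\hat A$ of copies of these lines and a monomial $\chi$ with positive exponents such that, for large $|\beta|$,
\[
\|(\ii\beta-\hat A)^{-1}\|\lesssim|G(z(\beta))|^{-2},\qquad1+\|(\ii\beta-\hat A)^{-1}\|\gtrsim|G(z(\beta))|^{-2}\ \text{ if }\chi(z(\beta))=1 .
\]
The copies used depend only on a bound for the degree of $G$. If $G$ has coefficients in $\F+\ii\F$, so has the interconnection, and it can be computed from $G$.
\end{lemma}

\begin{proof}
Let $d>\deg G$, $\mathcal M=\{1,\dots,d\}^p$ and $v(z)=d^{-p/2}(z^\mu)_{\mu\in\mathcal M}$. Write $z_1\cdots z_pG(z)=\Gamma v(z)$ with a matrix $\Gamma$, and choose a rational $\eps>0$ with $\eps\|\Gamma\|^2\le\frac12$.

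For each $\mu\in\mathcal M$ we form two chains by feeding the output of each line into the next. The first chain has $\mu_j$ copies of the $j$th line, and the second has $d+1-\mu_j$ copies. One more copy of the first line serves as \emph{return line}. Its output, multiplied by $d^{-p/2}$, is fed into all first chains. Their outputs are multiplied by $I-\eps\Gamma^*\Gamma$ and fed into the second chains. The sum of the outputs of these, multiplied by $d^{-p/2}$, is fed into the return line.

The matrix $M$ which maps all outputs to all inputs is a contraction, so the network is dissipative. The gain around the loop is
\[
\Phi=\chi(z)\,v(z)^*(I-\eps\Gamma^*\Gamma)v(z)=\chi(z)\big(1-\eps|G(z)|^2\big),\qquad\chi(z)=z_1(z_1\cdots z_p)^{d+1}.
\]
Let $\Delta$ be the diagonal matrix of the numbers $z$ of all copies. Without the return line $M$ is strictly triangular, so a Schur complement gives $\det(I-M\Delta)=1-\Phi$.

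On a single line let $f=(\ii\beta-\fA)x$. From \eqref{eq:cg} we get $\|x\|\lesssim|\fB x|+|\fC x|+\|f\|$; for $(\mathrm S_\pm)$ use $u_\kappa(0)=-u_{-\kappa}(0)$. The energy identity gives $|\fC x|^2\le|\fB x|^2+2\|f\|\|x\|$. Hence $\|x\|\lesssim|\fB x|+\|f\|$, and in particular $\|e\|\lesssim1$. Polarising the energy identity gives $\fC x=z\,(\fB x+(f\mid e))$.

In the network, the vector $u$ of inputs therefore solves $(I-M\Delta)u=M\Delta\big((f^j\mid e^j)\big)_j$. Cramer's rule and $|1-\Phi|\ge\eps|G|^2$ give the upper bound. For the lower bound take $f=e$ on the return line, of length $l$, and $f=0$ elsewhere. The solution on the return line is $(u_0+\z)e$ with $u_0=l\Phi/(1-\Phi)$. If $\chi(z)=1$, then $|u_0|\gtrsim|G|^{-2}$.
\end{proof}

\begin{theorem}[Uncomputable exponents]\label{thm:exceptional}
Let $W\subseteq\N$ be recursively enumerable. There are finitely many uniform strings and beams with fixed lengths in $\F$, a number $\nu_0$, and a computable sequence of static dissipative interconnections with entries in $\F$, with the following property. The $a$th network has decay exponent at most $\nu_0$ if $a\notin W$, and at least $\nu_0+1$ if $a\in W$. In particular, if $W$ is the halting set, no algorithm computes these exponents.
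\end{theorem}

\begin{proof}
\emph{Step 1: Arithmetic.} By the Davis-Putnam-Robinson-Matiyasevich theorem \cite{Mat}, there is an integer polynomial $P$ such that $a\in W$ if and only if $P(a,\cdot)$ has a zero in $\Z^r$. Every integer has the form $x^2+y^2-z^2$. After replacing each unknown by an expression $u_1+u_2-u_3$, we may therefore assume that for $a\in W$ there is a zero $(x_1^2,\dots,x_r^2)$ with $x_j\in\Z$.

Let $d=2^r+1$, $\theta=2^{1/d}$ and $\alpha=(\theta^{-j}/d)_{0\le j<d}$. For $c,c'\in\Z^d$ put $\xi=\sum c_j\theta^j$ and $\xi'=\sum c'_j\theta^j$. Let $\xi^*$ be the product of the other $d-1$ conjugates of $\xi$, and write
\[
(\xi'-\xi^2)^2\,\xi^*=\sum_{j<d}b_j\theta^j,\qquad Q_a(c,c')=P(a,b_2,b_4,\dots,b_{2^r}).
\]
Multiplication by $\xi^*$ is the adjugate of multiplication by $\xi$. So $Q_a$ is an integer polynomial, of degree at most some $D$ independent of $a$. If $a\notin W$, then $|Q_a|\ge1$ on $\Z^{2d}$.

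By Dirichlet's unit theorem there are a unit $u>1$ of $\Z[\theta]$ and $\gamma\in(0,\frac12]$ such that all other conjugates of $u$ have modulus at most $u^{-2\gamma}$. Let $a\in W$ and $\eta=\sum_jx_j\theta^{2^{j-1}}$. For $h\in\N$ take $\xi=u^{2h}$ and $\xi'=\xi^2+\eta u^h$. Then $\sum b_j\theta^j=\eta^2$ and $b_{2^j}=x_j^2$, so $Q_a(c,c')=0$.

For $|t|\le1$ put $k=(\xi'+t)^{1/2}$, so that $k=\xi+O(\xi^{-1/2})$. Since $dc_j$ is the trace of $\xi\theta^{-j}$, and likewise for $c'_j$, we find as $h\to\infty$
\begin{equation}\label{eq:pisot}
k\alpha-c=O(k^{-\gamma}),\qquad k^2\alpha-c'=t\alpha+O(k^{-\gamma}).
\end{equation}

\emph{Step 2: The network.} We take lines $(\mathrm T)$ of lengths $2\pi\alpha_j$, lines $(\mathrm S_+)$ of lengths $\pi\alpha_j$, and one line $(\mathrm S_-)$ of length $1$. For $\beta=k^2>0$ write $k\alpha=c+y$ and $k^2\alpha=c'+y'$ with nearest integer vectors $c,c'$. The three groups of lines then have
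\[
z_j=\ee^{-2\pi\ii y'_j},\qquad X_j=\tan(\pi y_j)/k,\qquad w:=-X=\tanh(k)/k .
\]
Now let $X=(X_j)_j$, and regard $(y',X,w)$ as holomorphic coordinates near $z=\mathbf 1=(1,\dots,1)$.

Choose integers $L,L'$ with $\gamma L\ge2D+1$ and $\gamma L'\ge2L$. Let $q_a(w,\tau,y')$ be the Taylor polynomial of degree $L-1$ in $\tau\in\R^d$ of
\[
w^{2D}Q_a\big(\alpha/w-\pi^{-1}\arctan\tau,\ \alpha/w^2-y'\big).
\]
Then $F_a=(w^Lq_a(w,X/w,y'),X_0^L,\dots,X_{d-1}^L)$ is polynomial in $(y',X,w)$. Let $G_a$ consist of the Taylor polynomial of degree $L'-1$ of $F_a$ in $z-\mathbf 1$, together with all $(z_j-1)^{L'}$. On the torus we have
\[
|G_a|\asymp|F_a|+|z-\mathbf 1|^{L'}\ \text{ near }\mathbf 1,\qquad|G_a|\asymp1\ \text{ elsewhere},
\]
with constants depending on $a$. We apply Lemma \ref{lem:loop} to $G_a$ and put $\nu_0=L+2D$.

\emph{Step 3: The exponent.} Let $\beta=k^2$ be large and $z(\beta)$ near $\mathbf 1$. With $\tau=\tan(\pi y)/\tanh k$ we have $|F_a|\asymp k^{-L}(|q_a(w,\tau,y')|+|\tau|^L)$. If $|\tau|\le1$, then
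\[
q_a(w,\tau,y')=k^{-2D}Q_a(c,c')+O(|\tau|^L+\ee^{-k}).
\]
For $a\notin W$ it follows that $|F_a|\gtrsim k^{-L-2D}$. For $\beta=-k^2$ we have $|X_0|\asymp1/k$, and so $|F_a|\gtrsim k^{-L}$. Hence $(\mathrm D_{\nu_0})$ holds.

For $a\in W$ we use the frequencies $k^2=\xi'+t$ of \eqref{eq:pisot}. There $\chi(z)$ has a continuous argument of the form $-c_2t+O(k^{-\gamma})$ with $c_2>0$. So $\chi(z)=1$ for some $t=O(k^{-\gamma})$. At this frequency $|\tau|+|z-\mathbf 1|\lesssim k^{-\gamma}$ and $Q_a(c,c')=0$, which gives $|G_a|\lesssim k^{-L-\gamma L}$. Thus the resolvent has norm $\gtrsim\beta^{\nu_0+1}$ along a sequence $\beta\to\infty$.
\end{proof}

\section{Applications}\label{sec:appl}

For small networks the index can be evaluated by hand.

\begin{example}[String and beam with a damped joint]
Consider a string $\omega_{tt}=\omega_{\z\z}$ on $(0,l')$, fixed at $0$, and a beam $\tilde\omega_{tt}=-\tilde\omega_{\z\z\z\z}$ on $(0,l)$, pinned at $0$. They are hinged together at a dashpot:
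\[
\omega_t(l')=\tilde\omega_t(l),\qquad\tilde\omega_{\z\z}(l)=0,\qquad\omega_\z(l')-\tilde\omega_{\z\z\z}(l)=-\omega_t(l').
\]
Then $\nu_*=3$, and $(\mathrm D_3)$ fails for almost all lengths.
\end{example}

\begin{proof}
The system is real, so it suffices to consider $\beta=k^2$. Let $s_1,c_1$ be the sine and cosine of $k^2l'$, let $s_2,c_2$ be those of $kl$, and put $h=k(c_2-s_2)/2$. Let $A\sin(k^2\z)$ and $\frac12B\sin(k\z)$ be the oscillating parts of the two velocities determined by the amplitudes. Then $|\am|+|\df|\asymp|A|+|B|+|\df|$.

Up to errors $O(|\df|)$, continuity of the velocity and the force balance read
\[
As_1-Bs_2=0,\qquad-\ii Ac_1+B(s_2-\ii h)=0 .
\]
Conversely, any residual in these equations can be absorbed by a defect of the same size on the string. So $\sigma$ is comparable to the least singular value of this system:
\[
\sigma\asymp\frac{|s_1s_2|+|s_1h+s_2c_1|}{1+|h|}.
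\]
If $\sigma\le s\le K^{-5}$ and $K\le k\le2K$, this forces $|s_2|\lesssim K\sqrt s$, and then $|s_1|\lesssim\sqrt s$. The boundary of the region so described has $\mu$-measure $\lesssim K^3\sqrt s$. By \eqref{eq:rice} and the Borel-Cantelli lemma, $(\mathrm D_\nu)$ holds almost everywhere for $\nu>3$.

On the hypersurface $s_1h+s_2c_1=0$, $|s_2|\le\eps K^{-2}$, we have $\sigma\lesssim\eps^2K^{-6}$. Its conormal is dominated by the phase of the string. In Definition \ref{def:index} we may take $r\asymp1$ and $t\asymp\eps K^{-2}$, so its index is $\gtrsim K\cdot Kt\asymp\eps$. By Theorem \ref{thm:zeroone}(2), almost every orbit meets these hypersurfaces infinitely often. As $\eps>0$ is arbitrary, $(\mathrm D_3)$ fails almost everywhere.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Every dissipative interconnection structure of uniform strings, beams and finite-dimensional controllers has a generic decay exponent. It is rational or infinite, and for data algebraic over $\Q(\pi)$ it is determined by a finite computation. For individual lengths no such computation exists in general.

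Several questions remain open. Lower order terms and variable densities make the targets depend on the lengths, and subsystems of higher order introduce further time scales. Theorem \ref{thm:zeroone} covers neither situation. The algorithm uses quantifier elimination and is not efficient, so combinatorial formulae for $\nu_*$ for the usual mechanical joints would be useful. Finally, the interconnections in Theorem \ref{thm:exceptional} are large and non-local. We do not know whether that theorem remains true for the usual joints.

\section{Appendix: Some technical results on volumes and Farey arcs}

\begin{lemma}\label{lem:box}
On a semialgebraic family of sets $A\subseteq[0,1]^d$, $d\ge1$, there is a semialgebraic function $\bx$, computable from the family, with $\bx A\le\vol A\lesssim_\delta(\bx A)^{1-\delta}$ for $0<\delta<1$. For $0<r<\bx A$ there are subsets of $A$ of volume $r$ which form a semialgebraic family.
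\end{lemma}

\begin{proof}
For $d=1$ let $\bx A$ be the length of the longest interval in $A$. The claims hold because $A$ has boundedly many components. For $d>1$ let $A_x$ be the section at first coordinate $x$, and put
\[
\bx A=\sup\{r'|I|:\ r'>0,\ I\text{ an interval},\ \bx A_x>r'\text{ for all }x\in I\}.
\]
Fubini's theorem gives $\bx A\le\vol A$. The set $\{x:\bx A_x>r'\}$ has boundedly many components, so its measure is $\lesssim\min\{1,\bx A/r'\}$. By induction,
\[
\vol A\lesssim\int_0^1(\bx A_x)^{1-\delta}\dd x\lesssim(\bx A)^{1-\delta}.
\]
For the last claim choose admissible $I$ and $r'$ semialgebraically with $r'|I|=r$, and take subsets of volume $r'$ of the sections over $I$.
\end{proof}

We transfer the lemma to tori by a semialgebraic bijection $\T\to[0,1)$ which distorts measure by a bounded factor, for instance radial projection onto a square followed by normalised arc length. For subsets of $[K,2K]\times\T^d$ we rescale the first coordinate and multiply $\bx$ by $K$. Distinguishing whether $\bx A\ge K^{-20}$ or not, we obtain \eqref{eq:box}.

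\begin{lemma}\label{lem:tube}
For $A\subseteq\T^d$ in a tame family and $\eps>0$,
\[
\vol\big(A+[-\eps,\eps]^d\big)\lesssim\vol A+\eps\sum_j\vol(\pr_jA)+\eps^2 .
\]
For null sets $A\subseteq[K,2K]\times\T^d$ in a tame family and $\eps\le1\le K$, the $\eps$-neighbourhood has volume $\lesssim K\eps$.
\end{lemma}

\begin{proof}
A coordinate line meets $A$ in boundedly many intervals. So thickening $A$ in the $j$th direction adds a volume $\lesssim\eps\vol(\pr_jA)$. We thicken in one direction after another. Bounding all projections trivially gives the second claim, and shows that on a torus the total added volume is $O(\eps)$. Applied to $\pr_jA$, this shows that the $j$th projection grows by only $O(\eps)$ during the process. The first claim follows.
\end{proof}

\begin{lemma}\label{lem:farey}
For $T\ge2$ the interval $[0,4T]$ can be divided into closed intervals $I$, called arcs, such that
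\[
1/T\lesssim|I|\le2,\qquad\sum_I|I|^2\lesssim\log T,\qquad|I|\lesssim s/T\quad\text{if }1<s\in I,
\]
and such that the following holds. Let $C\subseteq\R^d$ be a fixed cube, $\phi\in\R^d$ and $Y\subseteq\R\times\T^d$. Suppose that the projection $Y_I$ of $Y\cap(I\times\T^d)$ to $\T^d$ belongs to a fixed tame family. Then
\[
T^{-d}\,\#\{\ell\in C\cap T^{-1}(\phi+\Z^d):\ (s,s\ell)\in Y\text{ for some }s\in I\}\lesssim\vol Y_I+|I|\sum_j\vol(\pr_jY_I)+|I|^2 .
\]
\end{lemma}

\begin{proof}
Take the Farey dissection of $[0,4]$ of order $Q=\lceil T\rceil$. Its interval around a reduced fraction $a/q$, $q\le Q$, extends by between $1/(2qQ)$ and $1/(qQ)$ to either side, or to one side at $0$ and $4$. Multiplying by $T$ gives arcs with $|I|\asymp1/q$. There are $O(q)$ fractions with denominator $q$, so $\sum|I|^2\lesssim\log T$. If $1<s\in I$, then $a\ge1$, and hence $s/T\ge1/(2q)$.

For $s\in I$ and $\ell=(\phi+v)/T\in C$ we have $s\ell=\frac aq(\phi+v)+O(1/q)$. Modulo one, the points $\frac aq(\phi+v)$ lie on a translate of the grid $(q^{-1}\Z/\Z)^d$, and each grid point occurs $\lesssim(T/q)^d$ times. The quantity to be estimated is therefore bounded by a multiple of the volume of an $O(1/q)$-neighbourhood of $Y_I$. Now apply Lemma \ref{lem:tube}.
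\end{proof}

\end{document}
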